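# A Classification of the Projective Linear Codes that Admit Projection by Sign-Based Fixing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gensheimer et al. project onto the parity polytope without sorting. They move to the hyperplane of one facet, turn every violated constraint of this facet into an equation, and recurse.

In this paper, we determine to which other codes this method extends. We allow every fixing rule that knows which facets of the current face are violated, but not by how much. We consider indecomposable linear codes of dual distance $d\ge3$ over any finite field, with the Euclidean metric of the indicator embedding. An exact rule exists on all non-box facets if and only if the code is a binary single parity-check code, a binary first-order Reed–Muller code or a simplex code. Relaxations that enforce the minimum-weight checks add no further code.

For every other such binary code of length $n$, fixing can still fail after $\lceil n/2\rceil-1$ independent active constraints have been supplied. This is sharp up to an additive constant. Finally, an extended formulation of a binary $[n,k]$ code needs dimension at least $d\,2^{k-d+1}$ if fixing is exact above a forbidden-set face of a minimum-weight check.

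## I. Introduction

Linear Programming (LP) decoding [2] replaces the search for the most likely codeword by optimization over a polytope. The Alternating Direction Method of Multipliers (ADMM) solves this program by projecting repeatedly onto the polytopes of the local codes [3]. A local code is therefore attractive for ADMM only if its projection is cheap.

For a binary parity check, Gensheimer, Dietz, Kraft, Ruzika and Wehn [1] give a particularly simple method. A cut search finds a facet that contains the projection, and the input is moved to the hyperplane of this facet. Their main theorem says that every constraint of the facet which is now violated is tight at the solution. These constraints are fixed, and the step is repeated in lower dimension. No sorting is needed, and no decision is ever revised.

Such a method would be useful for nonbinary checks, for component codes of generalized LDPC codes, and for several checks merged into one projection. In this paper, we determine when it exists. We consider indecomposable linear codes without zero or proportional coordinates. The cut search is granted for free. Afterwards, the algorithm may use any *fixing rule*, that is, any function from the set of violated facets to a facet that contains the projection. We prove three results.

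1. **Classification (Theorem 9).** In the standard Euclidean metric, fixing rules exist on all non-box facets for exactly three families: binary single parity-check codes, binary first-order Reed–Muller codes, and simplex codes over any field. The list stays the same for relaxations that enforce the minimum-weight checks. In particular, every nonbinary check of degree at least three is excluded.

2. **A stronger first stage does not help (Theorems 11 and 12).** For these families, one supplied facet suffices. For every other binary code of length $n$, at least $n/2$ independent active constraints must be supplied before fixing is guaranteed to work. For infinitely many of these codes, $(n+3)/2$ suffice.

3. **Auxiliary variables are expensive (Theorem 6).** Consider any extended formulation of the codeword polytope, with any Euclidean metric, that has a fixing rule above a forbidden-set face of a minimum-weight check. For a binary $[n,k]$ code of dual distance $d$, its dimension is at least $d\,2^{k-d+1}$. For a single check of degree $d$ over $\mathbb F_4$, it is at least $d\,2^{d-1}$.

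These results do not exclude algorithms that use the amounts of violation in every step, or that release constraints again.

Section II discusses earlier work, and Section III gives the definitions. Section IV shows the obstruction in an example, and Section V develops it in general. Section VI studies forbidden-set faces and proves the dimension bound. The classification follows in Section VII, and the bound $n/2$ in Section VIII. Section IX states the projections for the two additional families, and Section X concludes.

## II. Related Work

Zhang and Siegel [4] locate the facet of the parity polytope that contains the projection. Wasson and Draper [5] identify this facet with the probability simplex. In these coordinates, the loop of [1] is the algorithm of Michelot [6]. The variable fixing of Bitran and Hax [7] compares total amounts of violation, so it is not a fixing rule in our sense.

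Nonbinary LP decoding is due to Flanagan et al. [8]. Liu and Draper [9] develop ADMM decoders for it, and Rosnes and Helmling [10] construct valid inequalities for checks over prime fields.

The closest earlier classification concerns the description of the polytope. Barahona and Grötschel [11] characterize the binary codes whose polytope is given by box and forbidden-set inequalities; see Kashyap [12] for the coding formulation. Neither their class nor ours contains the other. The $[7,4]$ Hamming code belongs only to theirs, and the $[7,3]$ simplex code only to ours. Kaibel and Wolff [13] classify simple 0/1-polytopes. Chimani et al. [14] classify simple and simplicial cut polytopes of graphs. Brandts and Cihangir [15] study non-obtuse 0/1-simplices. We know of no earlier classification of the codes for which fixing is exact.

Several of our tools are known. That violated constraints may be fixed when their normals have nonpositive inner products underlies the methods of Chandrasekaran [16] and of Németh and Németh [17]. The structure of the corresponding polytopes is due to Coxeter [18]. Inequality (1) below is a fractional cut of Gomory [19]. The edge argument in Theorem 6 follows the theory of Minkowski summands [20]. We recall its general form for 0/1-polytopes from a preprint of Higashitani, Padrol and Sanyal, and claim no novelty for that argument.

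## III. Codeword Polytopes and Fixing Rules

Let $C\subseteq\mathbb F_q^n$ be a linear code of dimension $k$, where $n\ge2$ and $\mathbb F_q$ has characteristic $p$. Let $a_1,\dots,a_n\in\mathbb F_q^k$ be the columns of a generator matrix. We identify a message $u$ with the codeword $(\langle a_j,u\rangle)_j$. Throughout, we make two assumptions:

- $C$ is *indecomposable*, i.e. not a direct sum of two shorter codes. For a direct sum, the projection splits into independent problems.
- $C$ is *projective*, i.e. no column is zero and no two columns are proportional.

Hence, the smallest weight $d$ of a nonzero dual codeword satisfies $d\ge3$.

The *indicator embedding* $\varphi(c)\in\{0,1\}^{n\times q}$ has $\varphi(c)_{j,\gamma}=1$ exactly if $c_j=\gamma$. The *box* consists of all $x\ge0$ with $\sum_\gamma x_{j,\gamma}=1$ for every $j$. The *codeword polytope* is $\mathcal P(C)=\operatorname{conv}\varphi(C)$. For $q=2$, we also use the usual 0/1 or $\pm1$ coordinates, which only rescales all distances.

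Put $\chi_a(u)=\exp(2\pi i\operatorname{Tr}\langle a,u\rangle/p)$, where $\operatorname{Tr}$ is the trace to $\mathbb F_p$. The complex affine functions of $\varphi(u)$ are spanned by the characters $\chi_a$ with $a$ in
$$\hat A=\{\beta a_j:\beta\in\mathbb F_q,\ 1\le j\le n\}.$$
Distinct characters are linearly independent, so $\dim\mathcal P(C)=n(q-1)$.

A *relaxation* of $C$ is a polytope $\mathcal P$ in the box whose integer points are exactly $\varphi(C)$. It *enforces* a minimum-weight check $h$ if it satisfies every inequality that is valid for $\varphi(C)$ and involves only positions in the support of $h$. The polytope $\mathcal P(C)$ enforces all of these checks. The polytopes of [2] and [8] enforce those that are rows of the parity-check matrix.

A *box facet* of $\mathcal P$ is a facet contained in a hyperplane $x_{j,\gamma}=0$. A *cut face* is a nonempty face of a non-box facet. We use the following test.

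> **(T)** Let $\emptyset\ne G\subsetneq E$ be faces of $\mathcal P$. If every hyperplane $x_{j,\gamma}=0$ that contains $G$ also contains $E$, then $G$ is a cut face.

Indeed, some facet contains $G$ but not $E$, and this facet cannot be a box facet.

Now let $Q$ be any polytope, and let $\Pi_Q$ be the Euclidean projection onto it. Each facet $G$ of $Q$ has an outer unit normal $n_G$ parallel to $\operatorname{aff}Q$. A point of $\operatorname{aff}Q$ *violates* $G$ if it lies strictly beyond the hyperplane of $G$.

**Definition.** A *fixing rule* for $Q$ is a function that, for every $v\in\operatorname{aff}Q\setminus Q$, receives only the set of facets violated by $v$ and returns a facet containing $\Pi_Q(v)$.

Since $\Pi_Q(x)=\Pi_Q(\Pi_{\operatorname{aff}Q}(x))$, a fixing rule reduces projection onto $Q$ to projection onto a facet. In this language, [1, Theorem 4] says that on a forbidden-set face of the parity polytope, any violated facet may be returned.

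## IV. Geometrical Idea

In this section, we show in an example how fixing fails. Consider the binary $[6,3]$ code with codewords
$$(u_1,\ u_2,\ u_3,\ u_2+u_3,\ u_1+u_3,\ u_1+u_2).$$
Let $F$ be its forbidden-set face $x_4+x_5+x_6=2$. The vertices of $F$ are the six codewords with $u\ne000,111$. Each of the functions
$$\alpha_1=\tfrac{2-x_2-x_3-x_4}{2},\qquad \alpha_2=\tfrac{2-x_1-x_3-x_5}{2},\qquad \alpha_3=\tfrac{2-x_1-x_2-x_6}{2},$$
$$\beta_1=\tfrac{x_2+x_3-x_4}{2},\qquad \beta_2=\tfrac{x_1+x_3-x_5}{2},\qquad \beta_3=\tfrac{x_1+x_2-x_6}{2}$$
is one at a different vertex and zero at the other five. Hence, $F$ is a simplex with these barycentric coordinates. The facets $\alpha_1=0$ and $\alpha_2=0$ have outer normals
$$n_1=(0,1,1,\tfrac23,-\tfrac13,-\tfrac13),\qquad n_2=(1,0,1,-\tfrac13,\tfrac23,-\tfrac13).$$

*First attempt: fix all violated facets.* The point
$$z=(0.50,\ 0.51,\ 0.74,\ 0.75,\ 0.74,\ 0.51)$$
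has $\alpha=(0,0.01,0.24)$ and $\beta=(0.25,0.25,0.25)$. It is the projection onto $F$ of
$$v=z+0.15\,n_1=(0.50,\ 0.66,\ 0.89,\ 0.85,\ 0.69,\ 0.46).$$
At $v$, we have $\alpha=(-0.20,-0.04,0.19)$ and $\beta=(0.35,0.35,0.35)$. Two facets are violated, but only the first one contains $z$.

*Second attempt: fix only one of them.* Exchanging positions $1,2$ and positions $4,5$ is a symmetry of $F$. It maps $v$ to a point that violates the same two facets, but whose projection lies only on the second one. Hence, $F$ has no fixing rule.

The cause is that $\langle n_1,n_2\rangle=\frac23>0$, i.e. the two facets meet at an obtuse angle. We will find such an angle in every code outside the three families.

## V. Non-Obtuse Polytopes

We call a polytope *non-obtuse* if $\langle n_G,n_H\rangle\le0$ for all distinct facets $G,H$. Otherwise, we call it *obtuse*. By Coxeter's theorem [18], every non-obtuse polytope is an orthogonal product of simplices.

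**Theorem 1.** *For a polytope $Q$, the following are equivalent:*

1. *$Q$ has a fixing rule.*
2. *$Q$ is non-obtuse.*
3. *For every $v\in\operatorname{aff}Q$, every facet violated by $v$ contains $\Pi_Q(v)$.*

*These properties are inherited by all faces of $Q$.*

*Proof.* We may assume $\dim Q\ge2$.

1) ⇒ 2): Assume that adjacent facets $G,H$ satisfy $\langle n_G,n_H\rangle=\eta>0$. Take $y$ in the relative interior of $G\cap H$. Choose $t>0$ such that all other facet inequalities are strict within distance $2t$ of $y$. Take $z$ in the relative interior of $G$ with $\|z-y\|<\eta t$.

The point $z+tn_G$ violates exactly $G$ and $H$, and its projection $z$ lies only on $G$. Exchanging $G$ and $H$ gives a point with the same violated facets whose projection lies only on $H$. This contradicts 1). Hence, adjacent facets have $\langle n_G,n_H\rangle\le0$.

Now let $G\ne H$ be arbitrary, and let $y$ be in the relative interior of $H$. Choose $t>0$ with $y+tn_G\in\operatorname{aff}G$. This point satisfies the inequalities of all facets adjacent to $G$, so it lies in $G$. In particular, it satisfies the inequality of $H$, which gives $\langle n_G,n_H\rangle\le0$.

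2) ⇒ 3): Let $z=\Pi_Q(v)$. Then $v-z$ is a nonnegative combination of the normals of the facets through $z$. If $z\notin G$, it follows that $\langle n_G,v\rangle\le\langle n_G,z\rangle$. Hence, $v$ does not violate $G$.

3) ⇒ 1): Return any violated facet.

Finally, the facet normals of a facet $G$ are positive multiples of vectors $n_H-\langle n_H,n_G\rangle n_G$. Two of these vectors have inner product
$$\langle n_H,n_{H'}\rangle-\langle n_H,n_G\rangle\langle n_{H'},n_G\rangle\le0.$$
The last claim follows by induction. ∎

The definition asks a rule to be correct at every point of the affine hull. The next lemma shows that all these points arise from actual inputs.

**Lemma 2.** *Let $G$ be a facet of $Q$ and $v\in\operatorname{aff}G$. For large $M$, the point $x=v+Mn_G$ satisfies $\Pi_Q(x)=\Pi_G(v)$, and $G$ is the violated facet whose hyperplane is farthest from $x$.*

*Proof.* Let $z=\Pi_G(v)$. Then $v-z=\nu n_G+\sum_H\mu_Hn_H$, where $\mu_H\ge0$ and $H$ runs over the other facets through $z$. For $M\ge-\nu$, the vector $x-z$ lies in the normal cone of $Q$ at $z$. Moreover, $x$ exceeds the hyperplane of $G$ by $M$, and that of $H\ne G$ by $M\langle n_G,n_H\rangle+O(1)$, where $\langle n_G,n_H\rangle<1$. ∎

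Applying Lemma 2 along a chain of faces shows that an algorithm which repeatedly selects the farthest violated hyperplane can be led to any face, and to any point of its affine hull.

The next two lemmas let us pass from relaxations to codeword polytopes, and from long codes to short ones.

**Lemma 3.** *Let $Q$ be a non-obtuse polytope in the box that contains an integer point. Then the convex hull of its integer points is a face of $Q$.*

*Proof.* Write $Q=y+S_1+\dots+S_l$, where the simplices $S_i$ lie in mutually orthogonal subspaces, all orthogonal to $y$. A point $x=y+\sum_is_i$ satisfies $\|x\|^2=\|y\|^2+\sum_i\|s_i\|^2$.

In the box, $\|x\|^2\le n$, with equality exactly at the integer points. Hence, $x$ is integer if and only if each $s_i$ has maximal norm in $S_i$. These maximizers are vertices of $S_i$ and span a face of it. The sum of these faces is a face of $Q$. ∎

**Lemma 4.** *Let $U\subseteq\mathbb F_q^k$ be spanned by columns, and let $W\subseteq C$ be a union of cosets of $U^\perp$. Let $W_U$ be its restriction to the positions $j$ with $a_j\in U$. If $\operatorname{conv}\varphi(W)$ is non-obtuse, then so is $\operatorname{conv}\varphi(W_U)$.*

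*Proof.* Adding an element of $U^\perp$ permutes the indicator coordinates and is an isometry of $Q=\operatorname{conv}\varphi(W)$. The average $\Sigma$ of these isometries is an orthogonal projection. It keeps the positions with $a_j\in U$ and replaces every other block of a point of $Q$ by $(1/q,\dots,1/q)$. Hence, $\Sigma Q$ is isometric to $\operatorname{conv}\varphi(W_U)$.

The polytope $\Sigma Q$ is also the set of fixed points in $Q$. In its affine hull, it is therefore described by one inequality for each orbit of facets, with normal $\Sigma n_G$. For different orbits, $\langle\Sigma n_G,\Sigma n_H\rangle$ is an average of nonpositive numbers. ∎

## VI. Forbidden-Set Faces

In this section, we extend the forbidden-set faces of [1] to all codes and show that a fixing rule forces them to be simplices.

Let $h$ be a dual codeword of minimum weight $d$, with support $D$. By minimality, the restriction of $C$ to $D$ is the whole code $\{c:\sum_{j\in D}h_jc_j=0\}$. Choose $o\in\mathbb F_p^D$ with $\sum_jo_j=-1$. For $c\in C$, let $r_j(c)\in\{0,\dots,p-1\}$ represent $\operatorname{Tr}(h_jc_j)+o_j$. The sum of these integers is congruent to $-1$ modulo $p$, so
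$$\sum_{j\in D}r_j(c)\ge p-1.\tag{1}$$
This inequality is linear in $\varphi(c)$. For $q=2$, it is the forbidden-set inequality of the odd set $\{j:o_j=1\}$.

Let $W$ be the set of codewords that satisfy (1) with equality. We call $\operatorname{conv}\varphi(W)$ a *forbidden-set face*.

**Lemma 5.** *It holds that $W\ne C$ and*
$$|W|=w\,q^{k-d+1},\qquad\text{where }w=\Big(\frac qp\Big)^{d-1}\binom{p+d-2}{d-1}.$$
*The differences of elements of $W$ span $C$, and every position takes all $q$ values on $W$.*

*Proof.* Each of the $p^{d-1}$ vectors $r$ with sum $-1$ modulo $p$ belongs to $q^k/p^{d-1}$ codewords. Exactly $\binom{p+d-2}{d-1}$ of these vectors have sum $p-1$. The vector $(p-1,p-1,1,0,\dots,0)$ does not, so $W\neq C$.

Let $i\ne j$ be in $D$. Take $c\in W$ with $r_i(c)=p-1$. Take any codeword $e$ with $h_ie_i=1$ and $h_je_j=-1$ that vanishes on the rest of $D$. On the line $c+\mathbb F_qe$, only $r_i$ and $r_j$ can be nonzero. Their sum is at most $2p-2$, so it equals $p-1$. Hence, the line lies in $W$.

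The restrictions of these directions $e$ span the restriction of $C$ to $D$. Every codeword that vanishes on $D$ is a difference of two of them. Hence, they span $C$. In particular, every position is nonconstant on one of the lines, and so takes all values on it. ∎

**Theorem 6.** *Let $Q$ be a polytope in any Euclidean space that has a fixing rule and is mapped affinely onto $R=\operatorname{conv}\varphi(W)$. Then $\dim Q\ge|W|-1$.*

*Consequently, if a polytope is mapped affinely onto $\mathcal P(C)$ and its face above $R$ has a fixing rule, then its dimension is at least $|W|$.*

*Proof.* By Theorem 1 and Coxeter's theorem, $Q$ is a product of simplices. Hence, $R$ is a Minkowski sum of affine images of these simplices. Let $R_1$ be a summand that is not a point. It suffices to show that $R_1$ has $|W|$ vertices.

For $c\in W$, let $\psi(c)$ be the vertex of $R_1$ in the unique decomposition of the vertex $\varphi(c)$. Every vertex of $R_1$ arises in this way. For each edge $cc'$ of $R$, there is a number $\lambda_{cc'}$ with
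$$\psi(c)-\psi(c')=\lambda_{cc'}\big(\varphi(c)-\varphi(c')\big).$$

The sets $x_{j,\gamma}=0$ and $x_{j,\gamma}=1$ are faces of $R$, so their graphs are connected. Hence, $\psi_{j,\gamma}$ is constant on each of them. Let $\lambda_{j,\gamma}$ be the second constant minus the first. An edge with $c_j\ne c'_j$ then satisfies
$$\lambda_{cc'}=\lambda_{j,c_j}=\lambda_{j,c'_j}.$$
The graph of $R$ is connected, so $\lambda_{j,\gamma}=\lambda_j$ does not depend on $\gamma$.

It follows that each edge difference $c-c'$ is supported in one level set of $j\mapsto\lambda_j$. By Lemma 5, these differences span $C$. Since $C$ is indecomposable, all $\lambda_j$ are equal. They are nonzero because $R_1$ is not a point. Hence, $R_1$ is a scaled translate of $R$ and has $|W|$ vertices.

The second claim holds because $R$ is a proper face of $\mathcal P(C)$. ∎

For binary codes, the second bound is $d\,2^{k-d+1}$. It is attained by the single parity-check codes and the first-order Reed–Muller codes, as Theorem 9 will show. For a single check of degree $d$ over $\mathbb F_{2^e}$, it is $d\,2^{(e-1)(d-1)}$.

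A regular simplex with one vertex for each codeword always works, in dimension $q^k-1$. Hence, for bounded $p$ and $d$, listing all codewords is optimal up to a constant factor.

## VII. Classification of the Codes

We need two more lemmas. The first is a case of the Bose–Burton theorem [21]. A *triangle* in $\mathbb F_2^k$ is a set of three nonzero vectors with sum zero.

**Lemma 7.** *A set $A\subseteq\mathbb F_2^k\setminus\{0\}$ without triangles has at most $2^{k-1}$ elements. In case of equality, it is the complement of a hyperplane.*

*Proof.* For $a\in A$, the sets $A$ and $a+A$ are disjoint. In case of equality, the complement $B$ of $A$ equals $a+A$ for every $a\in A$. Hence, $B+B=A+A=B$. ∎

The second lemma is the nonbinary counterpart of Section IV.

**Lemma 8.** *Consider a projective $[m,2]$ code over $\mathbb F_q$ with $3\le m\le q$. The inequality*
$$x_{1,0}+x_{2,0}-x_{3,0}\le1\tag{2}$$
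*is valid and defines an obtuse simplex. Its vertices are the codewords with $c_1=0$ or $c_2=0$.*

*Proof.* Distinct codewords agree in at most one position. This gives the validity of (2) and the stated vertices.

Let $X$ and $Y$ be the sets of nonzero codewords with $c_1=0$ and $c_2=0$, respectively. Both have size $q-1$. Let $M$ be the 0/1 matrix that counts the agreements between $c\in X$ and $c'\in Y$. Its row and column sums are $m-2$, with one agreement for each position $j\ge3$. With $J$ the all-one matrix, the vectors $\varphi(c)-\varphi(0)$ for $c\in X\cup Y$ have the Gram matrix
$$K=\begin{pmatrix}(m-1)(I+J)&(m-2)J+M\\ (m-2)J+M^\top&(m-1)(I+J)\end{pmatrix}.\tag{3}$$

Put $J_0=J/(q-1)$ and $M_0=M-(m-2)J_0$. On vectors that are constant on $X$ and on $Y$, and on their orthogonal complement, $K$ acts as
$$q\begin{pmatrix}m-1&m-2\\ m-2&m-1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}(m-1)I&M_0\\ M_0^\top&(m-1)I\end{pmatrix},$$
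respectively. Since $\|M_0\|\le m-2$, the matrix $K$ is positive definite, and the face is a simplex.

The inner normals of the facets opposite to $X\cup Y$ can be taken as the dual basis, which has Gram matrix $K^{-1}$. The $X\times Y$ block of $K^{-1}$ is
$$L=-M_0\big((m-1)^2I-M_0^\top M_0\big)^{-1}-\frac{m-2}{q(2m-3)}J_0.$$

We sum the entries of $L$ over the zero entries of $M$. It holds that $J-M=(q+1-m)J_0-M_0$ and $\operatorname{tr}(M_0^\top M_0)=(m-2)(q+1-m)$. Hence, this sum is
$$\operatorname{tr}\big((J-M)^\top L\big)\ge(m-2)(q+1-m)\left(\frac1{(m-1)^2}-\frac1{q(2m-3)}\right)>0.$$
It follows that two distinct facet normals have a positive inner product. ∎

We call $C$ *listed* if it is equivalent to one of the following codes:

- a binary single parity-check code;
- a binary first-order Reed–Muller code, whose columns form the complement of a hyperplane;
- a simplex code, which has one column in every one-dimensional subspace of $\mathbb F_q^k$.

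We can now state the main theorem.

**Theorem 9.** *For an indecomposable projective linear code $C$ of length $n\ge2$, the following are equivalent:*

1. *Some relaxation of $C$ that enforces all minimum-weight checks has a fixing rule on every non-box facet.*
2. *On every cut face of $\mathcal P(C)$, every violated facet contains the projection.*
3. *$C$ is listed.*

*If $q=2$ or $d\ge4$, then 3) already follows if some relaxation satisfies a single inequality (1) and has a fixing rule on the face it defines.*

*Proof.* 3) ⇒ 2): The non-box facets of the parity polytope are spanned by the neighbors of an odd cube vertex [1], [2]. The polytope of a first-order Reed–Muller code is a regular cross-polytope, because its $\pm1$ codewords are the rows of a Hadamard matrix and their negatives. The codewords of a simplex code are equidistant. In all three cases, every non-box facet is a regular simplex, and Theorem 1 applies.

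2) ⇒ 1): Take $\mathcal P(C)$ itself.

1) ⇒ 3): By Lemma 5 and (T), inequality (1) defines a cut face of the relaxation. By Theorem 1 and Lemma 3, $\operatorname{conv}\varphi(W)$ is non-obtuse. By Theorem 6, it is a simplex. Hence, the characters $\chi_a$ with $a\in\hat A$ span all complex functions on $W$.

Let $U$ be the span of the columns in $D$, so that $\dim U=d-1$. Let $m$ be the number of columns in $U$. The set $W$ consists of $w$ cosets of $U^\perp$. For each coset $a+U$, consider the functions $f$ on $W$ with
$$f(u+e)=\chi_a(e)f(u)\qquad\text{for all }e\in U^\perp.$$
They form a space of dimension $w$. These spaces are independent, and $\chi_{a'}$ belongs to the space of $a'+U$. Moreover, equality in (1) is a nontrivial linear relation on $W$ between the $1+m(q-1)$ characters from $\hat A\cap U$. We conclude that
$$|\hat A\cap(a+U)|\ge w\quad\text{for all }a,\qquad\text{and}\qquad m(q-1)\ge w.\tag{4}$$

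We also use the estimate
$$w=\frac{\prod_{i=0}^{d-2}(q+iq/p)}{(d-1)!}\ge\binom{q+d-2}{d-1}.\tag{5}$$

*Case 1: $q=2$ and $d\ge4$.* Here, $w=d$. Every vector of $U$ is a sum of at most $\lfloor d/2\rfloor$ columns from $D$. A further column in $U$ would therefore give a check of weight less than $d$. Hence, $m=d$. If $U=\mathbb F_2^k$, then $C$ is a single parity-check code.

Otherwise, another coset of $U$ contains two columns by (4). Their sum lies in $U$, so $d\le2+\lfloor d/2\rfloor$ and $d=4$. Now every coset of $U$ has eight elements, of which at least four are columns. Hence, $n\ge2^{k-1}$. By Lemma 7, $C$ is a first-order Reed–Muller code.

*Case 2: $q=2$ and $d=3$.* Assume that a vector $b\ne0$ is not a column. Then $b\notin U$. By (4), the other three vectors of $b+U$ are columns. They are independent, and their pairwise sums are the three columns in $D$. Hence, the columns in $U+\langle b\rangle$ generate the code of Section IV, with $D=\{4,5,6\}$.

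Adding a codeword is an isometry, so we may assume that the odd set in (1) is $D$. By Lemma 4, the face $F$ of Section IV is non-obtuse, which is false. Hence, $C$ is a simplex code.

*Case 3: $q\ge3$ and $d\ge4$.* Any $d-1$ columns are independent. Fix $d-3$ columns in $U$. The $q+1$ hyperplanes of $U$ through them cover $U$, and each contains at most one further column. Hence, $m\le q+d-2$. With (5), we obtain
$$w\ge\frac{q+d-2}{q-1}\binom{q+d-3}{q-2}\ge(q+d-2)\frac{q(q+1)}6\ge(q+d-2)(q-1)\ge m(q-1).$$

By (4), equality holds throughout. This forces $d=4$, $q=3$ and $m=5$. By the count above, every line of the projective plane of $U$ then contains zero or two of the five columns. The lines through a point that is not a column split the five columns into pairs, which is impossible.

*Case 4: $q\ge3$ and $d=3$.* Assume that some vector $b$ is not in $\hat A$. We first find a two-dimensional subspace $U'$ that contains $b$ and at least three columns. If $b\in U$, take $U'=U$.

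Otherwise, (4) and (5) give at least $q(q+1)/2\ge2q$ vectors of $\hat A$ in $b+U$. No two of them are proportional. Hence, $U+\langle b\rangle$ contains at least $2q+3$ columns. It is covered by its $q+1$ two-dimensional subspaces through $b$, and one of them is the required $U'$.

Since $b\in U'$, this subspace contains at most $q$ columns. Any three of them support a minimum-weight check, so the relaxation satisfies (2) for these three positions. The tight codewords form two hyperplanes of $C$, which together span $C$. Every position therefore takes all values on them, and (2) defines a cut face by (T). Theorem 1 and Lemmas 3 and 4 now contradict Lemma 8. Hence, $C$ is a simplex code.

Cases 1–3 use only the face defined by (1), which proves the last claim. ∎

For example, let a binary parity-check matrix of an unlisted code contain a minimum-weight check. Then no forbidden-set face of this check in the LP decoding polytope has a fixing rule. This remains true after adding any number of redundant checks or other valid inequalities.

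## VIII. Supplying More than One Constraint

Theorem 9 leaves open that fixing becomes exact after a few more constraints have been found by other means. In this section, we exclude this for long binary codes and for nonbinary checks.

Let $t(C)$ be the smallest $t\ge1$ such that every cut face of $\mathcal P(C)$ of codimension at least $t$ has a fixing rule. By Theorem 9, $t(C)=1$ exactly for the listed codes. If $1\le t<t(C)$, then Theorem 1 and Lemma 2 give inputs on which $t$ selections of the farthest violated hyperplane end in a face without a fixing rule.

Our tool is shortening, which generalizes the recursion of [1]. Setting a position with column $a$ to zero gives a face of $\mathcal P(C)$. It is the polytope of the code whose columns are the images of the old columns modulo $a$. For a set $A$ of binary columns, let $A/a$ be the set of distinct nonzero images. We call $A$ listed or indecomposable if its code is.

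**Lemma 10.** *Let $C$ be binary and not listed. Then some shortening of $C$, possibly $C$ itself, has a set $A\subseteq\mathbb F_2^\kappa$ of distinct nonzero columns, with $\kappa\ge3$, of one of two types:*

*(a) the complement of a hyperplane together with one further vector;*

*(b) the complement of a subspace $B\ne\{0\}$ of codimension at least two.*

*Proof.* Among the indecomposable unlisted sets of rank at least two that arise by shortening, choose $A$ of smallest rank $\kappa$. The only indecomposable set of rank two is a triangle, so $\kappa\ge3$. Every $A/a$ is decomposable or listed.

*Case 1: Some $A/a$ is decomposable.* Then $A\subseteq U_1\cup U_2$, where $U_1,U_2$ are spanned by columns, have dimension at least two, and meet in $\langle a\rangle$. Since $A$ is indecomposable, $a$ lies in the span of the other columns of $U_i$, for both $i$.

In each $U_i$, write $a$ as a sum of at least two independent columns, and extend them to a basis of columns. Shorten at all vectors of these two bases, except for two summands of $a$ on each side. The result has rank three and consists of two triangles that share $a$. This is type (a).

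In the remaining cases, every $A/a$ is listed.

*Case 2: $A$ has no triangle.* Then $|A/a|=|A|-1$. If some $A/a$ belongs to a simplex code, then $|A|=2^{\kappa-1}$, and $A$ is listed by Lemma 7. If some $A/a$ belongs to a single parity-check code, then $|A|=\kappa+1$, and $A$ is listed because it is indecomposable.

Hence, every $A/a$ is the complement of a hyperplane and has rank at least four. This gives $|A|=2^{\kappa-2}+1\ge9$. No $A/a$ has a triangle, so no four columns of $A$ sum to zero. Thus, the $\binom{|A|}2=|A|\,2^{\kappa-3}>2^\kappa$ sums of two columns are distinct, which is impossible.

*Case 3: $A$ has a triangle.* Let $B=\mathbb F_2^\kappa\setminus A$. If a column $b$ lies outside some triangle, then $A/b$ has a triangle and so belongs to a simplex code. This means that
$$b+B\subseteq A.\tag{6}$$
If (6) holds for all columns, then $B+B\subseteq B$. Since $A$ is unlisted and has a triangle, it is of type (b).

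Otherwise, some column $a$ lies in every triangle. Fix a triangle $\{a,a',a''\}$. Since $A$ is indecomposable and $\kappa\ge3$, there are two columns $b\ne b'$ outside it. By (6) and by Lemma 7 for $A\setminus\{a\}$, we have
$$2^{\kappa-1}\le|A|\le2^{\kappa-1}+1.$$
At the upper value, $A$ is of type (a).

At the lower value, $b+B=A=b'+B$. Hence, $\delta=b+b'$ satisfies $A+\delta=A$. Then $\{a+\delta,a'+\delta,a''\}$ is a triangle in $A$. It must contain $a$, so $\delta=a''$. By symmetry, $\delta=a'$, which is a contradiction. ∎

**Theorem 11.** *Let $C$ be an indecomposable projective binary code of length $n\ge2$ that is not listed. Then $\mathcal P(C)$ has an obtuse cut face of dimension at most $n/2+1$. Hence, $t(C)\ge n/2$.*

*Proof.* Take the shortening from Lemma 10, and let $\omega_a\ge1$ be the multiplicity of its column $a\in A$. In $\pm1$ coordinates, the corresponding face $E$ of $\mathcal P(C)$ is isometric to the convex hull of the points
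$$v(u)=\big(\sqrt{\omega_a}\,\chi_a(u)\big)_{a\in A},\qquad u\in\mathbb F_2^\kappa.$$
We find an obtuse cut face of dimension at most $|A|/2+1$.

*Type (a).* Put $N=2^{\kappa-1}=|A|-1$, and let $a$ be the additional column. The affine type of $E$ does not depend on the multiplicities. For unit multiplicities, an orthogonal Hadamard transform gives the vertices
$$(\pm\sqrt N e_i,\ \sigma_i),\qquad i=1,\dots,N.\tag{7}$$
Here, the last coordinate is $\chi_a$, and each of the values $\sigma_i=\pm1$ occurs $N/2$ times.

Hence, $E$ is the join of two cross-polytopes of dimension $N/2$. One of them, together with one vertex of the other, spans a proper face $G$ of dimension $N/2+1$. The apex of this pyramid lies on $N>N/2+1$ edges. Thus, $G$ is not a product of simplices, and so it is obtuse.

Every column other than $a$ is nonconstant on the base, and $a$ separates the base from the apex. By (T), $G$ is a cut face.

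*Type (b).* Put $S=B^\perp$ and $s=|S|\ge4$. Then $|A|=|B|(s-1)\ge2(s-1)$.

A real function of $u$ is affine in $v(u)$ exactly if its Fourier coefficients vanish on $B\setminus\{0\}$. This means that it has the same sum on all cosets of $S$. Hence, every set that contains no full coset is the zero set of a nonnegative affine function. It spans a face, and this face is a simplex because the same holds for all subsets.

Each such set extends to one that omits exactly one point of each coset. Every column is nonconstant on the larger set, because $s-1>s/2$. By (T), all these faces are cut faces.

Fix $u_0\notin S$, and let $T=S\setminus\{0\}$. For $e\in S$, let $y_e$ be the perpendicular vector from $\operatorname{aff}v(T)$ to $v(u_0+e)$. For $e\ne e'$, the set $T\cup\{u_0+e,u_0+e'\}$ spans a cut face of dimension $s\le|A|/2+1$. Its dihedral angle at $v(T)$ is the angle between $y_e$ and $y_{e'}$. It remains to find $e\ne e'$ with $\langle y_e,y_{e'}\rangle<0$.

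Group the columns by the restriction $\gamma$ of $\chi_a$ to $S$. The groups are the $s-1$ nontrivial cosets of $B$. We obtain
$$v(e)=\sum_{\gamma\ne1}\gamma(e)f_\gamma,\qquad v(u_0+e)=\sum_{\gamma\ne1}\gamma(e)f'_\gamma.$$
Here, $f_\gamma$ and $f'_\gamma$ are supported on the group of $\gamma$ and have the same squared norm $\rho_\gamma$. They are not parallel, because $\chi_a(u_0)$ takes both signs on each group. Write
$$f'_\gamma=\tau_\gamma f_\gamma+g_\gamma,\qquad g_\gamma\perp f_\gamma,\qquad\|g_\gamma\|^2=(1-\tau_\gamma^2)\rho_\gamma>0.$$

Put $\nu=\sum_\gamma f_\gamma/\rho_\gamma$ and $\theta=\|\nu\|^{-2}=(\sum_\gamma1/\rho_\gamma)^{-1}$. Then $\theta<\rho_\gamma$ for all $\gamma$. In the span of the $f_\gamma$, the affine hull of $v(T)$ is the hyperplane $\langle\nu,x\rangle=-1$. It follows that
$$y_e=\theta\Big(1+\sum_\gamma\gamma(e)\tau_\gamma\Big)\nu+\sum_\gamma\gamma(e)g_\gamma.$$
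By the orthogonality of characters,
$$\sum_e\|y_e\|^2=s\Big(\theta+\theta\sum_\gamma\tau_\gamma^2+\sum_\gamma(1-\tau_\gamma^2)\rho_\gamma\Big)>s^2\theta=\Big\|\sum_ey_e\Big\|^2.$$
Hence, some pair has a negative inner product.

For both types, the face has codimension at least $n/2-1$, so $t(C)\ge n/2$. ∎

Next, we show that the factor $1/2$ cannot be improved, and that nonbinary checks are even further from the listed codes.

**Theorem 12.**

1. *For every $n=2^m+1$ with $m\ge2$, there is an unlisted indecomposable projective binary code of length $n$ with $t(C)\le(n+3)/2$.*
2. *The polytope of a single check of degree $d\ge3$ over $\mathbb F_q$ with $q\ge3$ has an obtuse cut face of dimension four. Hence, $t(C)\ge d(q-1)-3$.*

*Proof.* 1): Take the code of type (a) with unit multiplicities and $N=2^m$. Its vertices are given by (7). A face that contains both $(\pm\sqrt Ne_i,\sigma_i)$ contains their midpoint. It then contains all vertices with the same last coordinate and has dimension at least $N/2$.

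In any other face, two vertices have squared distance $2N$ if their last coordinates agree, and $2N+4$ otherwise. The same distances are realized by linearly independent vectors whose Gram matrix $K$ is block diagonal with blocks $NI+2J$. The matrix $K^{-1}$ has nonpositive off-diagonal entries and positive row sums. The gradients of the barycentric coordinates have the Gram matrix
$$K^{-1}-\frac{K^{-1}\mathbf 1\mathbf 1^\top K^{-1}}{\mathbf 1^\top K^{-1}\mathbf 1},$$
whose off-diagonal entries are therefore nonpositive.

Hence, all faces of dimension at most $N/2-1$ are non-obtuse. This gives $t(C)\le N/2+2=(n+3)/2$.

2): Shorten the check to degree three, and take the simplex of Lemma 8 with $m=3$. It is a cut face by (T). The matrix $M$ is a permutation matrix, so we may order $Y$ such that $M=I$.

Keep the zero codeword, two elements of $X$ and the two corresponding elements of $Y$. By (3), this four-dimensional face has the Gram matrix
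$$\begin{pmatrix}2&1\\1&2\end{pmatrix}\otimes\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$
Its inverse has the off-diagonal entry $1/9>0$, so the face is obtuse. ∎

## IX. Projection Algorithm

For the listed codes, all non-box facets are regular simplices. Hence, the loop of [1], [6] applies after a standard change of coordinates. For completeness, we state it as a projection onto the probability simplex.

> **Algorithm Fix$(y)$**
>
> 1. Let $S$ be the set of all indices.
> 2. Set $\lambda_i=y_i-\big(\sum_{j\in S}y_j-1\big)/|S|$ for $i\in S$, and $\lambda_i=0$ otherwise.
> 3. If $\lambda\ge0$, return $\lambda$. Otherwise, remove all $i$ with $\lambda_i<0$ from $S$ and go to step 2.

*Simplex codes.* The Gram matrix of the vectors $\varphi(c)$ is $q^{k-1}I$ plus a multiple of $J$. Hence, the projection of $x$ is $\sum_c\lambda_c\varphi(c)$, where $\lambda=\mathrm{Fix}(y)$ and $y_c=\langle\varphi(c),x\rangle/q^{k-1}$. No cut search is needed.

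*First-order Reed–Muller codes.* Let $x\in\mathbb R^n$ be given in 0/1 coordinates, and let $H$ be the Sylvester–Hadamard matrix. The similarity $y=H(\mathbf 1-2x)/n$ maps the codeword polytope onto the unit $\ell_1$-ball. If $\|y\|_1\le1$, the projection is $x$. Otherwise, the signs of $y$ determine the facet, and the projection is
$$z=\tfrac12\Big(\mathbf 1-H\big(\operatorname{sgn}(y)\circ\mathrm{Fix}(|y|)\big)\Big),$$
where $\circ$ is the componentwise product. Apart from the loop, this needs two fast Hadamard transforms and $O(n)$ further operations. It covers, in particular, the $[8,4]$ extended Hamming code.

## X. Conclusion

We determined how far the fixing theorem of [1] extends among indecomposable projective linear codes. Beyond the binary parity check, it holds for the binary first-order Reed–Muller codes and the simplex codes. For every other such code, no rule that reads only the set of violated facets is exact on all non-box facets, even in a relaxation that enforces the minimum-weight checks. In the binary case, the number of constraints that must be supplied in advance jumps from one to at least $n/2$. For bounded characteristic and dual distance, auxiliary variables save only a constant factor over listing all codewords.

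An exact projection that recurses through the facets of any other of these codes must therefore use more than the set of violated facets, or be able to undo a decision. Which codes admit rules based on the amounts of violation remains open.
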